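\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\pE{\tilde{\mathbb E}}
\def\bA{{\bf A}}
\def\bY{{\bf Y}}
\def\cL{{\mathcal L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mat}{mat}
\newcommand{\head}[1]{\vspace{.1in}\noindent\underline{\textbf{\emph{#1}}}\ }

\begin{document}

\title{Certifying random matrix discrepancy -- exact values of the sum-of-squares hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We ask how much of the discrepancy $\kappa_{inf}=\min_{x\in\{\pm1\}^n}\|n^{-1/2}\sum_i x_iA_i\|$ of $n$ independent $d\times d$ GOE matrices, normalized to have spectral edge $2$, can be certified by convex duality. Let $\kappa_D$ be the lower bound on $\kappa_{inf}$ given by level $D$ of the matrix sum-of-squares hierarchy. We find its limit in probability, as $d\to\infty$, in two regimes.

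(i) Let $n=d^{a+o(1)}$ and $D=d^{b+o(1)}$, with $0<a<2$ and $0\le b<\min(a,1)$. If $k<\frac{2-b}{a-b}<k+1$ for an integer $k$, and $D\ge4k$, then $\kappa_D\to2\cos\frac{\pi}{k+2}$, while $\kappa_{inf}\to2$. The certified value thus moves through the discrete list $1,\sqrt2,\frac{1+\sqrt5}{2},\sqrt3,\dots$ (ii) If $n/d^2\to\alpha\in(0,\infty)$, then $\kappa_D\to(1-\sqrt{2\alpha})_+$ for all $1\le D\le d^{1-\epsilon}$, with $\epsilon>0$ fixed. None of these levels improves on the bound given by the Frobenius norm and a smallest singular value.

In particular, for this hierarchy, certification has a statistical-computational gap at every $\alpha$. The ratio of the true value to the certified one tends to $2$ as $\alpha\to0$.

\vspace*{0.2in} \noindent {\bf Index Terms: Matrix discrepancy; Sum-of-squares; Statistical-computational gaps}.

\section{Introduction}

Random discrepancy problems are a standard place to compare what exists with what can be computed. In the matrix version, one receives $n$ random symmetric $d\times d$ matrices and looks for signs that make the operator norm of their sum small. Solving an instance involves two tasks. One has to produce good signs, and one has to show that no other signs do much better.

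Algorithmic work on random matrix discrepancy has addressed the first task. The known lower bounds come from first moments or from Gaussian comparison. They hold for most instances, but they give no way of checking the instance at hand.

This paper is about the second task. We study the sum-of-squares (SoS) hierarchy, the standard sequence of increasingly tight semidefinite relaxations, and find the exact constant that it certifies. For $n$ polynomially smaller than $d^2$, and in the range of levels that we cover, the answer is a staircase. The relaxation can verify that a definite number of spectral moments of the signed sum are those of the semicircle law. It then returns the smallest spectral radius compatible with these moments, which is a zero of a Chebyshev polynomial.

\subsection{Relevant prior work}

\head{Matrix discrepancy} The random problem was introduced by Kunisky and Zhang \cite{KZ}. Maillard \cite{Mai} proved first and second moment bounds in the proportional regime $n/d^2\to\alpha$. Chen and El Alaoui \cite{CE} analyzed a message passing algorithm. K{\i}z{\i}lda\u{g} and Li \cite{KL} found, up to constants, the densities that stable and online algorithms need at small margins.

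Our starting point is the paper of Stojnic \cite{Sto}. It recovers Maillard's lower bound through random duality theory and proposes a negative Hopfield model as a proxy for the problem. From the proxy and from experiments, it predicts that the computational gap for finding signs is small or absent at small $\alpha$. It also notes that one half of the proxy is a lower bound on the discrepancy. Our question is whether a convex relaxation can recover the lost factor.

\head{Certification} Venkat \cite{Ven} studied certificates for random vector discrepancy and obtained exponentially small positive bounds by lattice reduction. We know of no earlier evaluation of the SoS hierarchy for random matrix discrepancy.

The closest SoS lower bounds concern independent scalar constraints on $N$ variables. Ghosh, Jeronimo, Jones, Potechin and Rajendran \cite{GJJPR} treat up to $N^{3/2-\epsilon}$ planted affine planes constraints at a small polynomial degree. Diakonikolas, Karmalkar, Pang and Potechin \cite{DKPP} allow more matched moments, at degree $(\log N)^{1/2-o(1)}$. Here the constraint is a matrix inequality, the entries of the planted matrix are dependent, and we need the exact exponent of the degree.

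\head{Sources of the methods} We use the pseudo-calibration of Barak et al.\ \cite{BHKKMP}. Hiding a Gauss quadrature along an unknown direction is an idea of Diakonikolas, Kane and Stewart \cite{DKS}. Planting near a spectral edge is an idea of Bandeira, Kunisky and Wein \cite{BKW}. Replacing a positive semidefinite function by a low-degree square goes back to Lee, Raghavendra and Steurer \cite{LRS}; we prove the Gaussian version that we need. On the certificate side, symmetrized tensor powers come from work on random tensors \cite{BGL,Has}; see also \cite{WEM}.

\subsection{Our contributions}

Write $\theta_k=2\cos\frac{\pi}{k+2}$. All results are for GOE matrices and for the hierarchy defined in Section \ref{sec:setup}.

\begin{itemize}
\item Certificates: For fixed $k$ and $4k\le D\le n\le d^2$, level $D$ certifies $\theta_k-o(1)$ once $D(n/D)^k\log n=o(d^2)$. (See Section \ref{sec:lower}.)

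\item Matching limitations: Level $D$ certifies no more than $\theta_k+o(1)$ if $D(n/D)^{k+1}$ is polynomially larger than $d^2$, provided $n\le d^2$ and $D$ is polynomially smaller than both $n$ and $d$. (See Section \ref{sec:upper}.)

\item Proportional regime: Every level from $1$ to $d^{1-\epsilon}$ has the limit $(1-\sqrt{2\alpha})_+$. This is strictly below the true discrepancy for each $\alpha\in(0,\infty)$. (See Section \ref{sec:prop}.)
\end{itemize}

The limitations are unconditional, but they apply to this hierarchy only. We make no claim about other certification algorithms or about the difficulty of finding signs.

\section{Mathematical setup}
\label{sec:setup}

\subsection{Discrepancy and its semidefinite relaxations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\tr=\frac1d\Tr$ on $d\times d$ matrices. Limits are taken as $d\to\infty$, and ``whp'' means with probability tending to one. The constants $c,C>0$ do not depend on $d$.

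Let $m=d(d+1)/2$. Fix a linear bijection $\mat$ from $\mR^m$ to the symmetric $d\times d$ matrices with $\|\mat y\|_F^2=\frac2d|y|^2$. A GOE matrix is the image of a standard normal vector. Let $\bA\in\mR^{m\times n}$ have independent standard normal entries, let $A_i$ be the image of its $i$-th column, and set
\begin{equation}
A(x)=\frac1{\sqrt n}\sum_{i=1}^nx_iA_i=\frac{\mat(\bA x)}{\sqrt n},\qquad \kappa_{inf}=\min_{x\in\{\pm1\}^n}\|A(x)\|.
\end{equation}

A \emph{pencil} is a function $B(v)=\sum_iv_iB_i$ of sign variables $v_i$, with symmetric matrices $B_i$. For $\kappa>0$, a linear functional $\pE$ on functions of $v$ is \emph{$(D,\kappa)$-feasible} for $B$ if $\pE1=1$ and
\begin{equation}\label{eq:feas}
\pE\big[g^T(\kappa I\pm B)g\big]\ge0\quad\mbox{for all vector-valued polynomials $g(v)$ of degree at most $D$.}
\end{equation}
This is the usual moment relaxation of a matrix inequality \cite{HL}. Let $\kappa_D$ be the infimum of those $\kappa$ for which $A(x)$ has a $(D,\kappa)$-feasible functional. For given $\kappa$ this is a semidefinite program of size $d\,n^{O(D)}$, and
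\[
\kappa_1\le\kappa_2\le\dots\le\kappa_n=\kappa_{inf}.
\]

Adding the two inequalities in (\ref{eq:feas}) shows that $\|g\|_\sim=(\pE|g|^2)^{1/2}$ is a seminorm in degree at most $D$. The identity $2\kappa(\kappa^2I-B^2)=\sum_\pm(\kappa I\mp B)(\kappa I\pm B)(\kappa I\mp B)$ gives
\begin{equation}\label{eq:contr}
\|Bg\|_\sim\le\kappa\|g\|_\sim\qquad(\deg g\le D-1).
\end{equation}

\subsection{Information theoretic and certifiable $\kappa$}

Maillard's large deviation estimate \cite[Proposition 2.1]{Mai} states that, for a GOE matrix $W$ and $0<\kappa\le2$,
\begin{equation}\label{eq:rate}
-\frac1{d^2}\log\mP(\|W\|\le\kappa)\to I(\kappa)=-\frac{\kappa^4}{128}+\frac{\kappa^2}{8}-\frac12\log\frac\kappa2-\frac38=\int_{\kappa/2}^1\frac{(1-u^2)^2}{2u}\,du.
\end{equation}
By a union bound, $\kappa_{inf}\to2$ in probability when $n=o(d^2)$. When $n/d^2\to\alpha>0$, one has $\kappa_{inf}\ge\bar h(\alpha)-o(1)$ whp, where $I(\bar h(\alpha))=\alpha\log2$. Our two main theorems give the certifiable counterparts.

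\begin{theorem}\label{thm:stair}
Let $n=d^{a+o(1)}$ and $D=d^{b+o(1)}$, where $0<a<2$ and $0\le b<\min(a,1)$. Suppose that an integer $k$ satisfies
\[
k<\frac{2-b}{a-b}<k+1,
\]
and that $D\ge4k$. Then $\kappa_D\to\theta_k=2\cos\frac{\pi}{k+2}$ in probability.
\end{theorem}

\begin{theorem}\label{thm:prop}
Let $n/d^2\to\alpha\in(0,\infty)$ and $1\le D\le d^{1-\epsilon}$, with $\epsilon\in(0,1)$ fixed. Then $\kappa_D\to(1-\sqrt{2\alpha})_+$ in probability.
\end{theorem}

Table \ref{tab:sq} shows Theorem \ref{thm:stair} in the square case $n=d$.

\begin{table}[h]
\caption{Certified discrepancy of $d$ GOE matrices of size $d\times d$ at level $D=d^{b+o(1)}$. The true value is $2$.}\label{tab:sq}
\vspace{.1in}
\centering
\def\arraystretch{1.3}
\begin{tabular}{||c||c|c|c|c||}\hline\hline
$b$ & $(0,\frac12)$ & $(\frac12,\frac23)$ & $(\frac23,\frac34)$ & $(\frac{k-2}{k-1},\frac{k-1}{k})$\\ \hline
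$\lim\kappa_D$ & $\sqrt2$ & $\frac{1+\sqrt5}{2}$ & $\sqrt3$ & $2\cos\frac{\pi}{k+2}$\\ \hline\hline
\end{tabular}
\end{table}

\subsection{Gaussian and spectral basics}

Let $\mu_{sc}$ be the semicircle law on $[-2,2]$, and let $W$ be GOE. We use the following standard facts.

\begin{enumerate}
\item[(F1)] $\mP(\|W\|>3)\le e^{-cd}$ for large $d$, and $\mE\tr W^j\to\int u^jd\mu_{sc}$ \cite{AGZ}. For fixed $J$, the vector $(\Tr W^j-d\int u^jd\mu_{sc})_{1\le j\le J}$ converges in law to a Gaussian vector with nonsingular covariance \cite{Joh}.

\item[(F2)] For a standard normal $p\times q$ matrix $G$ with $p+q\to\infty$, whp all unit vectors $u$ satisfy $\big||Gu|-\sqrt p\big|\le\sqrt q+o(\sqrt{p+q})$. When $q/p$ has a positive finite limit, the spectrum of $G^TG/p$ follows the Marchenko--Pastur law \cite{BS}.

\item[(F3)] A polynomial $f$ of degree $r$ in standard normal variables, with values in a Hilbert space, satisfies $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for $q\ge2$ \cite{Jan}.

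\item[(F4)] For fixed symmetric $r\times r$ matrices $X_\nu$ and independent standard normals $\gamma_\nu$, one has $\mE\Tr\exp(\sum\gamma_\nu X_\nu-\frac12\sum X_\nu^2)\le r$. This follows by iterating \cite[Corollary 3.3]{Tro}.
\end{enumerate}

For matrix-valued functions, $\|\cdot\|_q$ is the $L^q$ norm of the Frobenius norm. The orthonormal Hermite polynomials are $h_\mu$, and those with $|\mu|=r$ span the $r$-th chaos. The Ornstein--Uhlenbeck semigroup $P_t$ multiplies the $r$-th chaos by $e^{-rt}$.

Finally, let $J_k$ be the adjacency matrix of the path with $k+1$ vertices. Its norm and its largest eigenvalue equal $\theta_k$. It represents multiplication by $u$ in $L^2(\mu_{sc})$, compressed to polynomials of degree at most $k$, in the orthonormal Chebyshev basis.

\section{Lower-bounding $\kappa_D$ via spectral moments}
\label{sec:lower}

The goal of this section is the following theorem.

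\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $0<\kappa<\theta_k$. If $4k\le D\le n\le d^2$ and $D(n/D)^k\log n=o(d^2)$, then $\kappa_D\ge\kappa$ whp.
\end{theorem}

Let $\Omega$ be the event that $\max_i\|A_i\|\le3$ and that a $(D,\kappa)$-feasible functional exists. By (F1) it suffices to show $\mP(\Omega)\to0$. On $\Omega$ let $\pE$ be the feasible functional whose moment vector has the least Euclidean norm. Off $\Omega$ set $\pE=0$. We show that the even spectral moments under $\pE$ are semicircular up to order $2k$, and then that this forces $\kappa\ge\theta_k$.

\subsection{Finding a matrix representation}

Let $f$ be a homogeneous polynomial of degree $2j\le2k$ on $\mR^n$. View its symmetric coefficient tensor as an $n^j\times n^j$ matrix, also denoted $f$. Set $X[f]=\Pi(f\otimes I)\Pi$, where $\Pi$ is the symmetrizing projection on $(\mR^n)^{\otimes D}$. For a unit vector $u$,
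\begin{equation}\label{eq:sym}
\langle u^{\otimes D},X[f]u^{\otimes D}\rangle=f(u),\qquad
\big|X[f]u^{\otimes D}\big|^2=\sum_{s=0}^jc_s|\nabla^sf(u)|^2,\qquad0\le c_s\le CD^{-s},
\end{equation}
where $c_s$ depends only on $s,j,D$. To check the second identity, write $X[f]u^{\otimes D}=\Pi(T\otimes u^{\otimes(D-j)})$ with $T=fu^{\otimes j}$, and expand $\Pi$ as an average over permutations. A permutation that keeps exactly $s$ of the first $j$ positions among the first $j$ contributes $\big(\frac{(2j-s)!}{(2j)!}\big)^2|\nabla^sf(u)|^2$. Such permutations have probability at most $\binom js(j/D)^s$.

From now on $u=x/\sqrt n$. The matrix $Q=\pE[u^{\otimes D}(u^{\otimes D})^T]$ is positive semidefinite and has trace $1_\Omega$.

\subsection{Handling the moments}

\begin{lemma}\label{lem:mom}
For $1\le j\le k$,
\[
\Big|\mE\,\pE\tr A(x)^{2j}-\mP(\Omega)\,\mE\tr W^{2j}\Big|^2\le\frac{C\,D(n/D)^j\log n}{d^2}.
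\]
\end{lemma}

\begin{proof}
We use the Maurey--Pisier interpolation. Let $\bA'$ be an independent copy of $\bA$, and put $\bY=\cos\phi\,\bA+\sin\phi\,\bA'$ and $\dot\bY=d\bY/d\phi$. For each $\phi$ these are independent standard normal matrices. Let $Y_i$ be the images under $\mat$ of the columns of $\bY$, and let $Y(u)=\sum_iu_iY_i$. Define
\[
X(\bY)=X\big[\tr Y(u)^{2j}\big],\qquad Z=\sum_\nu\dot\bY_\nu\,\partial_\nu X(\bY),\qquad V=\sum_\nu(\partial_\nu X(\bY))^2,
\]
where $\nu$ runs over the entries of $\bY$. Since $Q$ is independent of $\bA'$, the difference in the lemma is
\[
\mE\Tr Q\big(X(\bA)-X(\bA')\big)=-\int_0^{\pi/2}\mE\Tr(QZ)\,d\phi .
\]
For real $\lambda$, we have $\Tr Q(\lambda Z-\frac{\lambda^2}2V)\le\log(1+\Tr e^{\lambda Z-\lambda^2V/2})$. Take expectations, use Jensen's inequality, and apply (F4) conditionally on $\bY$. Optimizing over $\lambda$ gives
\begin{equation}\label{eq:QZ}
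|\mE\Tr(QZ)|^2\le2\log(1+n^D)\;\mE\Tr(QV).
\end{equation}

It remains to show $\mE\Tr(QV)\le Cd^{-2}(n/D)^j$. For symmetric $M$ one has $\sum_{i\le m}\tr(\mat(e_i)M)^2=2d^{-2}\tr M^2$. Hence (\ref{eq:sym}) gives
\begin{equation}\label{eq:QV}
\Tr(QV)=\frac{8j^2}{d^2}\sum_{s=0}^jc_s\sum_{l,l_1,\dots,l_s=1}^n\pE\tr\Big[\Big(\partial_{u_{l_1}}\cdots\partial_{u_{l_s}}\big(u_lY(u)^{2j-1}\big)\Big)^2\Big].
\end{equation}

To bound the summands we use the constraint itself. Let $\omega$ be a word of length $L$ in $A(x),A_1,\dots,A_n$, and let $g$ be a scalar polynomial. On $\Omega$, repeated use of (\ref{eq:contr}) gives
\[
\|(\tr\omega)\,g\|_\sim\le\frac1d\sum_{i=1}^d\|\omega e_ig\|_\sim\le3^L\|g\|_\sim,
\]
as long as the total degree in $x$ is at most $D$. So $\pE$ is $O(1)$ on any product of a monomial in $x$ and normalized traces of such words, if the total length is bounded and the total degree is at most $D$.

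Each summand in (\ref{eq:QV}) is a sum of $O(1)$ normalized traces of words in $Y(u),Y_{l_1},\dots,Y_{l_s}$, multiplied by monomials in $u$. Average over $\bA'$ by Wick's formula. Each contraction brings a factor $1/d$, a covariance equal to $0$, $1$ or some $u_i$, and at most one additional trace. The result is therefore a combination, with bounded coefficients, of $O(1)$ products of the kind just considered, of degree at most $4j\le D$. Thus each summand has expectation $O(1)$. If $l\notin\{l_1,\dots,l_s\}$, it has the factor $u_l^2=1/n$, and its expectation is $O(1/n)$.

The inner sum in (\ref{eq:QV}) thus has expectation $O(n^s)$. Since $c_s\le CD^{-s}$ and $D\le n$, the lemma follows from (\ref{eq:QZ}).
\end{proof}

\subsection{Passing from moments to the norm}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The top eigenvector of $J_k$ gives a polynomial $q$ of degree at most $k$ with $\int q^2d\mu_{sc}=1$ and $\int yq(y)^2d\mu_{sc}(y)=\theta_k$. Put
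\[
f_0(y)=\tfrac12\big(q(y)^2+q(-y)^2\big),\qquad f_1(y)=\tfrac y2\big(q(y)^2-q(-y)^2\big).
\]
Both are even and have degree at most $2k$. Their semicircle means are $1$ and $\theta_k$. Apply (\ref{eq:feas}) to $\kappa I\mp A(x)$ with $g=q(\pm A(x))e_i$, and sum over $i$ and both signs. This gives
\[
\kappa\,\pE\tr f_0(A(x))\ge\pE\tr f_1(A(x)).
\]
By Lemma \ref{lem:mom} and (F1), taking expectations yields $(\theta_k-\kappa)\mP(\Omega)\le o(1)$.
\end{proof}

\section{Upper-bounding $\kappa_D$ via planting}
\label{sec:upper}

The upper bound has three parts:
\begin{enumerate}
\item \emph{Choosing a random matrix of norm $\theta_k$ with small Hermite coefficients.}
\item \emph{Turning such a law into a feasible functional.}
\item \emph{Checking the parameters.}
\end{enumerate}

\subsection{Choosing the planted spectrum}

For a bounded random vector $\xi\in\mR^{m'}$, an independent copy $\xi'$, and $0\le u<1$, Mehler's formula gives
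\begin{equation}\label{eq:chi}
\chi_\xi(u)\triangleq\sum_\mu u^{|\mu|}(\mE h_\mu(\xi))^2=\mE\,\mathcal M_u(\xi,\xi'),\qquad
\mathcal M_u(y,y')=\frac{\exp\Big(\frac{2u\langle y,y'\rangle-u^2(|y|^2+|y'|^2)}{2(1-u^2)}\Big)}{(1-u^2)^{m'/2}}.
\end{equation}

Consider the spectral measure of $J_k$ at an endpoint of the path. A closed walk of length at most $2k+1$ from the endpoint never goes beyond distance $k$. So this measure has the same moments as $\mu_{sc}$ up to order $2k+1$. Rounding its weights to multiples of $1/d$ gives a diagonal matrix $\Lambda$ with
\begin{equation}\label{eq:Lambda}
\|\Lambda\|\le\theta_k,\qquad\tr\Lambda^j=\int u^jd\mu_{sc}+O(1/d)\quad(j\le2k+1).
\end{equation}
Define $\xi^{(k)}\in\mR^m$ by $\mat\xi^{(k)}=O\Lambda O^T$, where $O$ is Haar distributed on $SO(d)$.

\begin{theorem}\label{thm:chi}
Fix $k\ge1$. For large $d$ and $0\le u\le c$, one has $\chi_{\xi^{(k)}}(u)\le\exp\big(C(1+d^2u^{2k+2})\big)$.
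\end{theorem}

\begin{proof}
Put $p=2k+2$. For symmetric $Y$ with $\|Y\|\le3$, let ${\bf m}(Y)=(\tr Y^j)_{1\le j<p}$ and $X=OYO^T$. We first show that, for $0\le v\le c$,
\begin{equation}\label{eq:hciz}
\log\mE_O\exp\Big(\frac{vd^2}2\tr\Lambda X\Big)=d^2\Psi({\bf m}(Y))+O(1+d^2v^p).
\end{equation}
Here $\Psi$ is a polynomial with bounded degree and coefficients, which may depend on $v,d,\Lambda$ but not on $Y$. The argument uses Schwinger--Dyson equations, as in \cite{CGM}.

Tilt the Haar measure by the exponential in (\ref{eq:hciz}). For a word $\omega$ in $\Lambda$ and $X$, let $\tau(\omega)$ be the tilted mean of $\tr\omega$. In the Frobenius metric $SO(d)$ has Ricci curvature $(d-2)/4$, and the Hessian of the exponent is $O(vd)$. For small $v$, the Bakry--\'Emery criterion \cite[Section 4.4]{AGZ} gives a Poincar\'e inequality with constant $O(1/d)$. A normalized trace of a fixed word is $O(d^{-1/2})$-Lipschitz. So two such traces have covariance $O(d^{-2})$.

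Let $F_{ij}=e_ie_j^T-e_je_i^T$. The derivative of $X^l$ along $O\mapsto e^{sF_{ij}}O$ is $[F_{ij},X^l]$. Moreover,
\[
\sum_{i,j}(MF_{ij}M')_{ij}=\Tr M\Tr M'-\Tr MM'^T .
\]
Integrate the entry $\omega_{ij}$ by parts in the direction $F_{ij}$, sum over $i,j$, and divide by $d^2$. With the covariance bound this gives
\begin{equation}\label{eq:sd}
\sum_{\omega=\omega_1\omega_2}\pm\Big(\tau(\omega_1)\tau(\omega_2)-\frac1d\tau(\omega_1\omega_2^T)\Big)+v\,\tau(\omega[X,\Lambda])=O(d^{-2}).
\end{equation}
The sum is over cuts at the beginning (sign $+$) or the end (sign $-$) of a maximal block of letters $X$.

If $\omega$ contains both letters, rotate it cyclically to begin with $X$ and end with $\Lambda$. Exactly one cut then has an empty piece, and its product term is $\tau(\omega)$. So (\ref{eq:sd}) expresses $\tau(\omega)$ through products of two shorter words and through terms with an extra factor $v$ or $1/d$.

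Start from $\tau(X\Lambda)$ and substitute repeatedly, discarding every term that contains $v^{p-1}$ or $d^{-2}$. After boundedly many steps, only words in a single letter remain. A term with $v^j$ has $j+1$ letters $X$ in total, so only moments of $Y$ of order at most $p-1$ occur. Thus $\tau(X\Lambda)$ is a fixed polynomial in $v,1/d,{\bf m}(\Lambda),{\bf m}(Y)$, up to $O(v^{p-1}+d^{-2})$. The left side of (\ref{eq:hciz}) has $v$-derivative $\frac{d^2}2\tau(X\Lambda)$, and integration proves (\ref{eq:hciz}).

We do not need to compute $\Psi$. Identify matrices with vectors through $\mat$, and set $\Gamma(Y)=\log\mE_O\mathcal M_u(\Lambda,OYO^T)$. By invariance, and because $\mathcal M_u$ is a Markov kernel for the Gaussian measure,
\[
e^{\Gamma(\Lambda)}=\chi_{\xi^{(k)}}(u),\qquad\mE e^{\Gamma(W)}=1 .
\]
Let $\Delta=d({\bf m}(W)-{\bf m}(\Lambda))$. Apply (\ref{eq:hciz}) with $v=u/(1-u^2)$, note that $\tr Y^2$ is a coordinate of ${\bf m}(Y)$, and expand around ${\bf m}(\Lambda)$. On $\{\|W\|\le3,\ |\Delta|\le1\}$ we obtain
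\[
\Gamma(W)=\Gamma(\Lambda)+\langle\lambda,\Delta\rangle+O(1+d^2u^p)
\]
for a deterministic vector $\lambda$.

By (F1) and (\ref{eq:Lambda}), every subsequence has a further subsequence along which $\Delta$ tends in law to a nondegenerate Gaussian vector. So for large $d$ the event $\{\|W\|\le3,\ |\Delta|\le1,\ \langle\lambda,\Delta\rangle\ge0\}$ has probability at least $c$, uniformly in $\lambda$. Therefore $1\ge c\exp(\Gamma(\Lambda)-C(1+d^2u^p))$.
\end{proof}

\subsection{Turning a planted law into a feasible functional}

Positivity will come from the following approximation theorem.

\begin{theorem}\label{thm:smooth}
For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $t\in(0,1]$ and $H\ge1$. Let $Q$ be a square integrable function of finitely many standard normal variables, with values in the positive semidefinite $r\times r$ matrices. Then there is a matrix polynomial $\hat Q$, positive semidefinite everywhere, with
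\[
\deg\hat Q\le C_\eta(H/t)^{1+\eta},\qquad\|P_tQ-\hat Q\|_{1+\eta}\le\sqrt r\,e^{-H}\|Q\|_2 .
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{sec:app}.
\end{proof}

We now describe a setting that covers both main theorems. Fix $k\ge1$ and $\epsilon,\kappa>0$. The following data may depend on $d$:
\begin{itemize}
\item integers $N,D\ge1$ and a number $t\in(0,1]$;
\item a random pair $(x,\xi)\in\{\pm1\}^{n'}\times\mR^{m'}$, where $n'=0$ is allowed;
\item a linear map $\cL$ from $\mR^{n'}\times\mR^{m'}$ to symmetric matrices.
\end{itemize}
All dimensions, the coefficients of $\cL$, and $|\xi|$ are at most $d^{O(1)}$. Let $G$ be a standard normal $m'\times N$ matrix and put $G(z)=Gz/\sqrt N$. Consider the pencil
\[
B(v)=\cL(x,G(z))\quad\mbox{in the variables }v=(z,x)\in\{\pm1\}^{N+n'} .
\]
With $w\in\mR^{m'}$ standard normal and independent of $(x,\xi)$, set
\begin{equation}
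\rho=e^{-t},\qquad\sigma=\sqrt{1-\rho^2},\qquad\zeta=\rho^2\xi+\sigma(\rho+\rho^{-1})w,\qquad R=\lceil d^\epsilon D/t\rceil .
\end{equation}

\begin{theorem}\label{thm:plant}
Assume that, for large $d$,
\begin{enumerate}
\item[(a)] $\chi_\xi(u)\le\exp(C(1+d^2u^{2k+2}))$ for $0\le u\le c$;
\item[(b)] $R\le Nd^{-\epsilon}$ and $R(N/R)^{k+1}\ge d^{2+\epsilon}$;
\item[(c)] $\mP(\|\cL(x,\zeta)\|>\kappa)\le\exp(-Dd^\epsilon)$;
\item[(d)] $\beta\triangleq\max_{|S|\le D}\max_v\|\sum_{i\in S}v_iB_i\|\to0$ in probability.
\end{enumerate}
Then, for every fixed $\kappa'>\kappa$, whp $B$ has a $(D,\kappa')$-feasible functional.
\end{theorem}

\begin{proof}
\emph{Step 1: the candidate.} Define a planted law, with expectation $\mE_{pl}$, as follows. Draw $(x,\xi,w)$, draw an independent uniform $z$, and draw $G$ from the Gaussian law conditioned on $G(z)=\xi_1\triangleq\rho\xi+\sigma w$. Plain $\mE$ and $\|\cdot\|_q$, applied to functions of $G$, still refer to the standard normal law. For a planted random variable $\varphi$, let $[\varphi]_r$ be the element of the $r$-th chaos of $G$ such that $\mE[[\varphi]_rh]=\mE_{pl}[\varphi h]$ for all $h$ in that chaos.

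Suppose $\varphi=z^S\varphi_0(x,\xi,w)$, where $z^S=\prod_{i\in S}z_i$. Then
\[
[\varphi]_r=\mE_z\big[z^S\ell_r(G(z))\big],\qquad\ell_r=\sum_{|\mu|=r}\mE_{pl}[\varphi_0h_\mu(\xi_1)]\,h_\mu .
\]
The vectors $G(z)$ and $G(z')$ have correlation $\langle z,z'\rangle/N$. Hence, for $r\ge1$,
\[
\|[\varphi]_r\|_2^2\le\|\ell_r\|_2^2\;\mE|\langle z,z'\rangle/N|^r\le\|\ell_r\|_2^2\,(r/N)^{r/2}.
\]
Expand $\ell_r^2$ in Hermite polynomials, and use $\mE_{pl}h_\mu(\xi_1)=\rho^{|\mu|}\mE h_\mu(\xi)$. By Cauchy--Schwarz and (F3),
\[
\mE_{pl}\ell_r(\xi_1)^2\le u^{-r}\chi_\xi(u)^{1/2}\|\ell_r^2\|_2\le(3/u)^r\chi_\xi(u)^{1/2}\|\ell_r\|_2^2 .
\]
Since $\|\ell_r\|_2^2=\mE_{pl}[\varphi_0\ell_r(\xi_1)]$, it follows that $\|\ell_r\|_2^2\le(3/u)^r\chi_\xi(u)^{1/2}\,\mE_{pl}\varphi^2$.

Take $u=\sqrt{r/N}\log d$. For $1\le r\le R$, assumption (b) gives $u=o(1)$ and $d^2u^{2k+2}\le r$. So (a) yields
\begin{equation}\label{eq:decay}
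\|[\varphi]_r\|_2^2\le(C/\log d)^r\,\mE_{pl}\varphi^2\qquad(0\le r\le R),
\end{equation}
the case $r=0$ being immediate. Put $[\varphi]=\sum_{r\le R}[\varphi]_r$. By (F3), for each fixed $q$ and large $d$,
\begin{equation}\label{eq:Lq}
\|[\varphi]\|_q\le2(\mE_{pl}\varphi^2)^{1/2}.
\end{equation}
Define a $G$-dependent functional by $\pE v^S=P_t[v^S]$. By (\ref{eq:decay}), $\pE1\to1$ in probability.

\emph{Step 2: inserting the constraint.} Let $f$ be a monomial in $v$, and let $h$ be a polynomial in $G$ of degree less than $R$. Under the planted law put $G^+=\rho G+\sigma G^\circ$, with $G^\circ$ a fresh standard normal matrix. The definitions give
\[
\mE\big[h\,\pE[fG(z)]\big]=\mE_{pl}\big[f\,h(G^+)\,G^+(z)\big],\qquad G^+(z)=\rho^2\xi+\sigma\big(\rho w+G^\circ(z)\big).
\]
Given $z,x,\xi,G^+$, the conditional mean of $w$ is $\frac\rho{1+\rho^2}(\rho w+G^\circ(z))$. The conditional mean of $\zeta$ is therefore $G^+(z)$, and the expression above equals
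\[
\mE_{pl}[f\zeta\,h(G^+)]=\mE\big[h\,P_t[f\zeta]\big].
\]
So $\pE[fG(z)]$ and $P_t[f\zeta]$ agree in all chaoses of degree below $R$. Their other components involve only $[fz_i]_{R-1}$, $[fz_i]_R$ and $[f\zeta]_R$. By (\ref{eq:decay}),
\begin{equation}\label{eq:insert}
\big\|\pE[fG(z)]-P_t[f\zeta]\big\|_2\le d^{O(1)}e^{-R}.
\end{equation}

\emph{Step 3: approximate positivity.} Let $H=D\log^2d$ and $\mathcal E=\{\|\cL(x,\zeta)\|\le\kappa\}$. Fix a sign. Let $M$ and $M^0$ be the block matrices, indexed by sets $S,S'$ of size at most $2D$, with blocks
\[
M_{SS'}=\pE\big[v^Sv^{S'}(\kappa I\pm B(v))\big],\qquad M^0_{SS'}=\big[v^Sv^{S'}(\kappa I\pm\cL(x,\zeta))1_{\mathcal E}\big].
\]
The second bracket is the operation of Step 1, applied entrywise. Both matrices have size $d^{O(D)}$. By (\ref{eq:Lq}), (\ref{eq:insert}) and (c),
\begin{equation}\label{eq:MM}
\|M-P_tM^0\|_2\le d^{O(D)}\big(e^{-R}+\mP(\mathcal E^c)^{1/4}\big)\le d^{O(D)}e^{-H}.
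\end{equation}

Let $Q(G)$ be the projection onto the negative eigenspace of $P_tM^0(G)$. Since $D/t\le d^{O(1)}$, we can fix $\eta$ so small that Theorem \ref{thm:smooth} gives $\hat Q$ of degree at most $R$. Then $\mE\Tr(M^0\hat Q)$ is the planted expectation of the trace of a product of two positive semidefinite matrices, so it is nonnegative. H\"older's inequality and (\ref{eq:Lq}) give
\[
\mE\Tr(Q\,P_tM^0)=\mE\Tr(M^0P_tQ)\ge-\|M^0\|_{1+1/\eta}\,\|P_tQ-\hat Q\|_{1+\eta}\ge-d^{O(D)}e^{-H}.
\]
The left side is the expected sum of the negative eigenvalues of $P_tM^0$. By (\ref{eq:MM}) and Markov's inequality, whp and for both signs,
\begin{equation}\label{eq:approx}
\pE[g^T(\kappa I\pm B)g]\ge-e^{-H/2}\|g\|_0^2\qquad(\deg g\le2D).
\end{equation}
Here $g=\sum_S\hat g(S)v^S$ and $\|g\|_0^2=\sum_S|\hat g(S)|^2$.

\emph{Step 4: exact positivity.} Add $e^{-H/2}/\kappa$ times the uniform expectation to $\pE$, and normalize so that $\pE1=1$. The new functional is nonnegative on squares of polynomials of degree at most $2D$. In particular $|\pE v^S|\le1$ for $|S|\le D$. Since $\max_v\|B(v)\|\le d^{O(1)}$ whp, it satisfies (\ref{eq:approx}) with $e^{-H/3}$ in place of $e^{-H/2}$.

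Let $\pi_S$ flip the coordinates in $S$, and let $\pE'f$ be the average of $\pE[f\circ\pi_S]$ over $|S|\le D$. Fix $g$ of degree at most $D$ and put $g_S=g\circ\pi_S$. The matrix $B\circ\pi_S-B$ has norm at most $2\beta$ and depends only on the coordinates in $S$. The indicators of the values of these coordinates have degree at most $D$. Splitting according to them gives
\[
\big|\pE[g_S^T(B\circ\pi_S-B)g_S]\big|\le2\beta\,\pE|g_S|^2 .
\]
Consequently,
\begin{equation}\label{eq:flip}
\pE'\big[g^T((\kappa+2\beta)I\pm B)g\big]\ge-e^{-H/3}\|g\|_0^2 .
\end{equation}

Now let $n_0=N+n'$, choose $S$ to maximize $(3n_0)^{|S|}|\hat g(S)|$, and put $\partial_Sg=\sum_{S'\supseteq S}\hat g(S')v^{S'\setminus S}$. The coefficients with $S'\supsetneq S$ have total norm at most $|\hat g(S)|\sum_{j\ge1}3^{-j}$. Therefore
\[
\|\partial_Sg\|_\sim\ge|\pE\,\partial_Sg|\ge\tfrac12|\hat g(S)|\ge d^{-O(D)}\|g\|_0 .
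\]
On the other hand, $v^S\partial_Sg$ is an average of the functions $\pm g_{S''}$ with $S''\subseteq S$. One of them has seminorm at least $\|\partial_Sg\|_\sim$, and so $\pE'|g|^2\ge d^{-O(D)}\|g\|_0^2$.

The right side of (\ref{eq:flip}) is thus at least $-o(1)\pE'|g|^2$, uniformly in $g$. By (d), $\pE'$ is $(D,\kappa')$-feasible whp.
\end{proof}

\subsection{Checking the parameters}

We record one consequence of (F1) and a union bound over signed subsets. If $W_1,\dots,W_N$ are independent GOE matrices, $N\le d^{O(1)}$ and $D\log d=o(d)$, then whp
\begin{equation}\label{eq:partial}
\max_{|S|\le D}\max_{z}\Big\|\sum_{i\in S}z_iW_i\Big\|\le3\sqrt D .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:stair}]
Since $a<2$, we have $k\ge1$. The hypothesis reads
\[
b+k(a-b)<2<b+(k+1)(a-b).
\]
By the first inequality, Theorem \ref{thm:lower} gives the lower bound.

For the upper bound, fix $\kappa>\theta_k$. Apply Theorem \ref{thm:plant} with $N=n$, $n'=0$, $G=\bA$, $\xi=\xi^{(k)}$, $\cL=\mat$ and $t=1/\log d$. The pencil is $A(z)$.

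Condition (a) is Theorem \ref{thm:chi}. Condition (b) holds for small $\epsilon$, by $b<a$ and the second inequality. We have $\|\mat\zeta\|\le\theta_k+o(1)$ outside an event of probability $e^{-cd}$, so (c) holds when $b+\epsilon<1$. Finally, (\ref{eq:partial}) gives $\beta\le3\sqrt{D/n}\to0$. Thus $\kappa_D\le\kappa'$ whp for every $\kappa'>\theta_k$.
\end{proof}

\section{Negative Hopfield proxy and the proportional regime}
\label{sec:prop}

Throughout this section $n/d^2\to\alpha\in(0,\infty)$, so $n/m\to2\alpha$. In our normalization, the proxy of \cite{Sto} is $2\min_x(\tr A(x)^2)^{1/2}$. Relaxing the cube to the sphere in one half of the proxy gives a bound that level $1$ already proves. Indeed, by (\ref{eq:contr}) any $(1,\kappa)$-feasible functional satisfies
\begin{equation}\label{eq:spec}
\kappa^2\ge\pE\tr A(x)^2=\frac2{d^2n}\pE|\bA x|^2\ge\frac2{d^2}\min_{|u|=1}|\bA u|^2 .
\end{equation}
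By (F2), $\kappa_D\ge(1-\sqrt{2\alpha})_+-o(1)$ whp for all $D\ge1$.

For equality, the relaxation has to accept a sign vector that $\bA$ shrinks as much as possible, and whose image has all eigenvalues of the same modulus. We first construct a subspace in which to plant such a vector.

\subsection{Finding a Gaussian subspace that $\bA$ shrinks}

\begin{lemma}\label{lem:couple}
Let $(1-\sqrt{2\alpha})_+<s<1$ and $N=o(n)$. One can couple $\bA$ with a pair of mutually independent standard normal matrices $G'\in\mR^{n\times N}$ and $G''\in\mR^{m\times N}$ so that whp $\bA G'=s\sqrt n\,G''$.
\end{lemma}

\begin{proof}
Start with independent $\bA_0,G_0',G_0''$. Let $\mathcal T$ be the map $G_0'y\mapsto s\sqrt n\,G_0''y$ on the range of $G_0'$. Let $\lambda_1,\dots,\lambda_N$ be its singular values, and $u_1,\dots,u_N$ its right singular vectors. By (F2), whp all $\lambda_j$ equal $(s+o(1))\sqrt m$.

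Count the $n$ singular values of $\bA_0$, including zeros. By the Marchenko--Pastur law, whp a positive fraction of them lie below all the $\lambda_j$, and a positive fraction lie above. Choose $N$ disjoint pairs of right singular vectors, with one vector of each kind in each pair. The plane spanned by the $j$-th pair contains a unit vector $f_j$ with $|\bA_0f_j|=\lambda_j$.

The $f_j$ are orthonormal, and their images are orthogonal. So there are orthogonal matrices $O_1,O_2$ with $O_1u_j=f_j$ and $O_2\mathcal Tu_j=\bA_0f_j$. Equivalently, $\bA_0O_1G_0'=s\sqrt n\,O_2G_0''$. Make these choices measurably, and take identity matrices on the exceptional event.

Let $U_1,U_2$ be fresh independent Haar orthogonal matrices, and set
\[
\bA=U_2\bA_0U_1^T,\qquad G'=U_1O_1G_0',\qquad G''=U_2O_2G_0''.
\]
Then $\bA$ is standard normal. The matrices $U_1O_1$ and $U_2O_2$ are independent Haar matrices, independent of $(G_0',G_0'')$. So $(G',G'')$ also has the required law.
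\end{proof}

\subsection{Fitting the problem into Theorem \ref{thm:plant}}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
The lower bound is (\ref{eq:spec}). By monotonicity, it suffices to prove the upper bound for $D=\lfloor d^{1-\epsilon}\rfloor$. Fix $s$ as in Lemma \ref{lem:couple} and take $N=\lfloor n/\log d\rfloor$. Let $G$ be $G'$ stacked on $G''$.

We apply Theorem \ref{thm:plant} at level $D+1$, with $k=1$, with $\epsilon/3$ in place of $\epsilon$, and with any fixed $\kappa>1$. Let $x$ be uniform on $\{\pm1\}^n$ and independent of $\xi^{(1)}$, and set
\[
t=\frac1{d\log^4d},\qquad\xi=(x,\xi^{(1)}),\qquad
\cL\big(x,(y',y'')\big)=\mat y''\ \oplus\ \frac{\log d}{\sqrt d}\begin{pmatrix}0&(y'-x)^T\\y'-x&0\end{pmatrix}.
\]
We check the four conditions.
\begin{enumerate}
\item[(a)] A uniform sign matches three Gaussian moments, so $\chi_x(u)\le(1+Cu^4)^n$ for $u\le\frac12$. The function $\chi$ is multiplicative over independent blocks, and Theorem \ref{thm:chi} handles $\xi^{(1)}$.
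\item[(b)] We have $R=d^{2-2\epsilon/3+o(1)}$ and $N=d^{2+o(1)}$, so $N^2/R=d^{2+2\epsilon/3+o(1)}$.
\item[(c)] Write $\zeta=(\zeta',\zeta'')$. Outside an event of probability $e^{-cd}$, we have $\|\mat\zeta''\|\le1+o(1)$ and $|\zeta'-x|\le C\sqrt{tn}=O(\sqrt d/\log^2d)$.
\item[(d)] The first block is covered by (\ref{eq:partial}). The second contributes at most $\frac{\log d}{\sqrt d}\big(\|G'\|/\sqrt N+1\big)\sqrt{D+1}=o(1)$ whp.
\end{enumerate}

Thus, for any $\kappa'>1$, whp there is a $(D+1,\kappa')$-feasible functional in the variables $(z,x)$. Put $y=G'(z)-x$. Apply (\ref{eq:contr}) to the first block. Apply it also to the second block, on vectors supported on its first coordinate. For $\mR^d$-valued $g$ of degree at most $D$, this gives
\[
\|\mat(G''(z))g\|_\sim\le\kappa'\|g\|_\sim,\qquad\pE\big[|y|^2|g|^2\big]\le\frac{\kappa'^2d}{\log^2d}\,\|g\|_\sim^2 .
\]
By the coupling, $A(x)=s\mat(G''(z))-A(y)$. Furthermore,
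\[
|A(y)g|^2\le\|A(y)\|_F^2|g|^2\le\frac{2\|\bA\|^2}{dn}|y|^2|g|^2 .
\]
Both differences are sums of squares of polynomials of degree at most $D+1$; for the first this is Lagrange's identity. Since $\|\bA\|^2=O(n)$ whp, we get $\|A(y)g\|_\sim\le o(1)\|g\|_\sim$. Hence
\[
\big|\pE[g^TA(x)g]\big|\le\|g\|_\sim\|A(x)g\|_\sim\le(s\kappa'+o(1))\|g\|_\sim^2 .
\]
Restricting $\pE$ to functions of $x$ shows that $\kappa_D\le s\kappa'+o(1)$ whp. Let $\kappa'\downarrow1$ and $s\downarrow(1-\sqrt{2\alpha})_+$.
\end{proof}

\subsection{Discussion}

\head{A gap at every $\alpha$} We check that $\bar h(\alpha)>(1-\sqrt{2\alpha})_+$. We have $\bar h>0$, and the claim is clear if $\bar h\ge1$. Suppose $\bar h<1$. The integrand in (\ref{eq:rate}) is at least $9/16$ on $(0,\frac12]$, and $I(1)>0.088$. Therefore
\[
2\alpha=\frac{2I(\bar h)}{\log2}\ge0.25+0.8(1-\bar h)>(1-\bar h)^2,
\]
which proves the claim.

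As $\alpha\to0$, the true value tends to $2$ and the certified value tends to $1$. The small gap predicted in \cite{Sto} for finding signs therefore has no counterpart for SoS certificates. For $\alpha\ge\frac12$ the discrepancy stays positive, but levels up to $d^{1-\epsilon}$ certify no positive constant.

\head{The cost of each step} Let $n=d^{a+o(1)}$ and $\theta_k<\kappa<\theta_{k+1}$ with $k\ge1$. Suppose that $b_*=((k+1)a-2)/k$ lies in $(0,1)$. By Theorem \ref{thm:stair} and monotonicity, the first level that certifies $\kappa$ is whp $d^{b_*+o(1)}$. The exponent is the same for every $\kappa$ in this interval.

\section{Conclusion}

We have determined the SoS value of GOE matrix discrepancy at levels polynomially smaller than $n$ and $d$. When $n$ is polynomially smaller than $d^2$, and away from the critical exponents, it is the Chebyshev zero $2\cos\frac\pi{k+2}$ once $D\ge4k$. In the proportional regime it is the singular value bound $(1-\sqrt{2\alpha})_+$.

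Two ranges remain open. The first consists of the critical exponents, where $\frac{2-b}{a-b}$ is an integer. The second consists of levels $D\ge d$ when $n\gg d$.Theorem \ref{thm:lower} holds in the second range, but our proof of the matching bound does not. Gaussian noise of constant strength creates an outlying eigenvalue with probability $e^{-O(d)}$, which is no longer negligible at such levels.

\begin{thebibliography}{99}
\small
\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{BS} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
\bibitem{BKW} A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020.
\bibitem{BHKKMP} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{FOCS}, 2016.
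\bibitem{Bha} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BGL} V. Bhattiprolu, V. Guruswami, and E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. \emph{APPROX/RANDOM}, 2017.
\bibitem{CE} A. Y. Chen and A. El Alaoui. Free-probabilistic state evolution and random matrix discrepancy. arXiv:2609.11836.
\bibitem{CGM} B. Collins, A. Guionnet, and E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. \emph{Adv. Math.}, 222, 2009.
\bibitem{DKS} I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{DKPP} I. Diakonikolas, S. Karmalkar, S. Pang, and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.
\bibitem{EI} A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields}, 178, 2020.
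\bibitem{GJJPR} M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. arXiv:2009.01874.
\bibitem{Has} M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. \emph{Quantum}, 4, 2020.
\bibitem{HL} D. Henrion and J. B. Lasserre. Convergent relaxations of polynomial matrix inequalities and static output feedback. \emph{IEEE Trans. Automat. Control}, 51, 2006.
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Joh} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.}, 91, 1998.
\bibitem{KL} E. C. K{\i}z{\i}lda\u{g} and S. Li. Stable and online algorithms for random matrix discrepancy. arXiv:2610.01591.
\bibitem{KZ} D. Kunisky and P. Zhang. Average-case matrix discrepancy: asymptotics and online algorithms. Preprint, 2023.
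\bibitem{LRS} J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{Mai} A. Maillard. Average-case matrix discrepancy: satisfiability bounds. arXiv:2410.17887.
\bibitem{MN} M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES}, 119, 2014.
\bibitem{Ste} E. M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\bibitem{Sto} M. Stojnic. Random matrix discrepancy -- CLuP algorithm and parametric RDT approach. arXiv:2611.18650.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{Ven} P. Venkat. Efficient algorithms for certifying lower bounds on the discrepancy of random matrices. arXiv:2211.07503.
\bibitem{WEM} A. S. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. \emph{FOCS}, 2019.
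\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:smooth}}
\label{sec:app}

Let $G$ denote the underlying standard normal vector. By scaling we may assume $\|Q\|_2\le1$. A \emph{factor} is a function $g(G)$ whose values are real matrices with $r$ rows and at most countably many columns, and for which
\[
\|g\|_*=\big(\mE\Tr(gg^T)^2\big)^{1/4}<\infty .
\]
This is the $L^4$ norm of the Schatten $4$-norm. It depends only on $gg^T$ and is monotone in the semidefinite order. Concatenating the columns of several factors adds the matrices $gg^T$. We first write $P_tQ=gg^T$ with $g$ very close to a smoothed function, and then approximate that function by a polynomial.

\head{Splitting a factor} For $s>0$ and $j\ge0$, let $K_j^sg$ be the concatenation, over $|\mu|=j$, of
\[
\frac{(e^{2s}-1)^{j/2}}{\sqrt{\mu!}}\,\partial^\mu P_sg .
\]
These are the Hermite coefficients of degree $j$ of $w\mapsto g(e^{-s}G+\sqrt{1-e^{-2s}}\,w)$. Parseval's identity in $w$, and the fact that $P_s$ contracts $L^2$, give
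\begin{equation}\label{eq:pars}
P_s(gg^T)=\sum_{j\ge0}(K_j^sg)(K_j^sg)^T,\qquad\|(K_j^sg)_{j\ge0}\|_*\le\|g\|_* .
\end{equation}
The definition and the relation $\partial^\mu P_\tau=e^{-\tau|\mu|}P_\tau\partial^\mu$ give three identities:
\begin{align}
K_j^sP_\tau&=\Big(\frac{e^{2s}-1}{e^{2(s+\tau)}-1}\Big)^{j/2}K_j^{s+\tau},\label{eq:k1}\\
K_j^sP_\tau&=e^{-\tau j}P_\tau K_j^s,\label{eq:k2}\\
K_j^{s}&=(1+e^{-s})^{j/2}P_{s/2}K_j^{s/2}.\label{eq:k3}
\end{align}
By convexity, the ratio in (\ref{eq:k1}) is at most $s/(s+\tau)$.

\head{A first approximation} Fix an integer $L\ge64$. Call $(\Theta,\delta)$ \emph{attainable} if, for every $t>0$ and every positive semidefinite $Q$ with $\|Q\|_2\le1$, there are factors $g,f,e$ with
\begin{equation}\label{eq:att}
P_tQ=gg^T,\qquad g=P_{t/4L}f+e,\qquad\|f\|_*\le\Theta,\qquad\|e\|_*\le\delta .
\end{equation}
Note that $\|g\|_*\le1$ automatically.

The pair $(1,\frac14)$ is attainable. Take $f=g=(P_tQ)^{1/2}$ and $\tau=t/4L$, and let $\bar G$ be a standard normal vector having correlation $e^{-\tau}$ with $G$. For positive semidefinite matrices, $\Tr(X^{1/2}-Y^{1/2})^4\le\Tr(X-Y)^2$ \cite[Section X.1]{Bha}. Together with Jensen's inequality this gives
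\[
\|g-P_\tau g\|_*^4\le\mE\|P_tQ(G)-P_tQ(\bar G)\|_F^2\le\sup_{j\ge0}2(1-e^{-\tau j})e^{-2tj}\le\frac\tau t\le\frac1{256}.
\]

\head{Improving the approximation} Suppose that $(\Theta,\delta)$ is attainable, with $\Theta\ge1$ and $\delta\le\frac14$. We claim that
\begin{equation}\label{eq:amp}
\big((\Theta/\delta)^{7L},\ \delta^{L/2}\big)\quad\mbox{is attainable.}
\end{equation}
Start from (\ref{eq:att}), put $J=16L\log(\Theta/\delta)$, and set
\[
g_-=(K_j^tg)_{j\le J},\qquad g_+=(K_j^tg)_{j>J}.
\]
By (\ref{eq:pars}), $P_{2t}Q=g_-g_-^T+g_+g_+^T$. By (\ref{eq:k1}) and (\ref{eq:pars}),
\[
\|g_+\|_*\le\Big(1+\frac1{4L}\Big)^{-J/2}\Theta+\delta\le2\delta .
\]
By (\ref{eq:k3}) and (\ref{eq:pars}), $g_-=P_{t/2}f'$ with $\|f'\|_*\le2^{J/2}$.

Apply the same procedure to $g_+g_+^T$, after rescaling, and continue for $L$ rounds in all. The pieces already split off receive further smoothing. By (\ref{eq:pars}) and (\ref{eq:k2}), applying any $P_s$ to $(P_{t/2}f')(P_{t/2}f')^T$ gives a matrix of the same form, without increasing $\|f'\|_*$.

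Concatenate all the pieces. We obtain a factor $P_{t/2}f''+e''$ of $P_{2Lt}Q$, where $f''$ and $e''$ occupy disjoint columns and
\[
\|f''\|_*\le2^{J/2}\sum_{i\ge0}(2\delta)^i\le(\Theta/\delta)^{7L},\qquad\|e''\|_*\le(2\delta)^L\le\delta^{L/2}.
\]
Since $t/2=2Lt/4L$ and $t$ is arbitrary, this proves (\ref{eq:amp}).

Each use of (\ref{eq:amp}) multiplies $\log(1/\delta)$ by $L/2$, and $\log(\Theta/\delta)$ by at most $8L$. Use it $\ell=\lceil2/\eta\rceil$ times, with $L=\lceil64H^{1/\ell}\rceil$. This gives (\ref{eq:att}) with
\begin{equation}\label{eq:final}
\delta\le e^{-H}/9,\qquad\log(\Theta/\delta)\le C_\eta H .
\end{equation}

\head{Passing to polynomials} Let $q=2+2\eta$, and let $\mathcal P_T$ be the polynomials of degree at most $T$. For $f$ with values in a Hilbert space and $0<\tau\le1$, we claim that
\begin{equation}\label{eq:jack}
\inf_{p\in\mathcal P_T}\|P_\tau f-p\|_q\le\exp(-c_qT\tau^{q/2})\,\|f\|_q,\qquad c_q=\Big(\frac12\cos\frac\pi q\Big)^{q/2}.
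\end{equation}
This is a version of the tail space estimates of \cite{MN,EI}, and we include the argument.

A symmetric Markov semigroup extends to a holomorphic contraction semigroup on complex $L^q$ in the sector $|\arg s|<\pi/q$ \cite[Chapter III]{Ste}. Operators on $L^q$ keep their norm on Hilbert-valued functions, so the same holds here. Normalize $\|f\|_q=1$, and let $F(s)$ be the image of $P_sf$ in $L^q/\mathcal P_T$. Then $\|F(s)\|\le1$ in the sector. On ${\rm Re}\,s=2$, (F3) gives
\[
\|F(s)\|\le\sum_{j>T}(\sqrt3\,e^{-2})^j\le e^{-T}.
\]
The function $\log\|F(s)\|+c_qT\,{\rm Re}\,s^{q/2}$ is subharmonic in the triangle $\{|\arg s|<\pi/q,\ {\rm Re}\,s<2\}$. Its upper limit at each boundary point is at most $0$. The maximum principle at $s=\tau$ proves (\ref{eq:jack}). Taking real parts gives a real approximant.

Now apply (\ref{eq:jack}) to the factor $f$ in (\ref{eq:att}), with $\tau=t/4L$ and with the Frobenius norm on values. Every factor satisfies $\|\cdot\|_q\le r^{1/4}\|\cdot\|_*$. By (\ref{eq:final}) and the choice of $\ell$,
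\[
T\triangleq\big\lceil c_q^{-1}\tau^{-1-\eta}\log(\Theta/\delta)\big\rceil\le C_\eta H\big(H^{1/\ell}/t\big)^{1+\eta}\le C_\eta(H/t)^{1+\eta}.
\]
We obtain $p\in\mathcal P_T$ with $\|g-p\|_q\le3r^{1/4}\delta$. The matrix polynomial $\hat Q=pp^T$ is positive semidefinite everywhere and has degree at most $2T$. Finally,
\[
\|P_tQ-\hat Q\|_{1+\eta}\le\|g-p\|_q\big(\|g\|_q+\|p\|_q\big)\le9\sqrt r\,\delta\le\sqrt r\,e^{-H}.
\]
This completes the proof of Theorem \ref{thm:smooth}. \qed

\end{document}
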